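# Balanced Persistent Surveillance with Unknown Statistics: Learning Costs Exactly One Empty Lap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a mobile robot that has time $T$ in which to observe transient events at $n$ stations. The events at each station form a Poisson process of unknown rate, travel takes time, and the robot is scored by the number of events it has seen at its least observed station. On a given cyclic route, we characterize the best achievable expected score up to an additive error that tends to zero. One policy, with no prior information about the rates, performs at every rate vector as well as an optimal robot that knows the rates but must first drive through all the stations without stopping. No policy with sublinear regret does better at any rate vector. In particular, the optimal regret is bounded in $T$. We prove corresponding results for arbitrary travel graphs, and we obtain the expansion of the known-rate optimum down to a vanishing error.

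## 1 Introduction

We address the task of scheduling one robot that waits at several stations for random, short-lived events and should finish with many observations from every station. The running example of [1, 2] is a film maker who needs footage of several bird species, each found at its own site. Time spent at one site, or on the road, is lost to all the others.

Baykal [1] treats the case of unknown event rates as a bandit problem. That paper optimizes one monitoring cycle at a time and leaves open how to define and minimize regret over a whole mission. We answer this question with the smallest of the $n$ event counts as the score. The benchmark is the best fully adaptive policy that knows the rates.

Let $\lambda_i$ be the rates and $H=\sum_i1/\lambda_i$. We prove three results.

1. **Known rates.** Starting from station $s$, the optimal expected score is
$$\frac TH-\frac{\kappa}{H}\log_2\log T-\Phi_s(\log_2\log T)+o(1).$$
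Here $\kappa$ is an explicit constant of the travel graph and $\Phi_s$ is continuous and periodic.

2. **Unknown rates.** For any chosen first lap, a learning policy comes within $o(1)$ of the informed robot that drives this lap without observing and then acts optimally.

3. **Necessity.** Every policy with sublinear regret pays at least this price for its own first lap, at every rate vector.

On a given cycle, the setting of [1], the first lap is forced. Our policy is then asymptotically optimal for all rate vectors at once. If the cycle takes time $c_{\rm cyc}$ to drive, the optimal regret averaged over the starting station converges to exactly $(1-1/n)\,c_{\rm cyc}/H$.

The main difficulty is that we have no closed form for the informed optimum, yet we must compare scores of order $T$ to within a vanishing fraction of one event. We do this with a coupling in which one robot follows an arbitrary near-optimal robot and, after many laps, reaches the same state.

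## 2 Related Work

Yu, Karaman and Rus [2] introduced balanced monitoring of Poisson events. They assume known rates and fixed waiting times, and they also minimize the delay between observations, which we do not consider. For unknown rates, Baykal [1] and Baykal et al. [3] give guarantees on the rate estimates and on the quality of each cycle. Baykal et al. [4] prove long-run average optimality for the number of detections under time-varying rates.

Within the bandit literature, our score is a concave function of the accumulated reward vector. Agrawal and Devanur [5] obtain $\tilde O(\sqrt T)$ regret for such objectives when there is no travel. It is known that $O(\log\log T)$ rounds of switching suffice for near-minimax regret in stochastic bandits [6, 7], including bandits with resource constraints [9]. Simchi-Levi and Xu [8] relate switching budgets to shortest Hamiltonian paths, and the back-and-forth route of Section 6 is their device.

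Several other ingredients have precedents. Waiting for a fixed number of events is inverse sampling [12]. Approaching a boundary in stages, each leaving a gap of order $\sqrt{t\log t}$, appears in Bartroff's multistage sampling [10]. Bumpensanti and Wang [11] use $O(\log\log T)$ re-optimizations near a deadline to obtain bounded regret in revenue management with known rates. Proving pointwise lower bounds for consistent policies follows Lai and Robbins [13].

To our knowledge, no earlier work proves bounded regret for balanced monitoring with travel, identifies its exact value, or determines the optimal adaptive performance when the rates are known.

## 3 Problem Definition

There are $n\ge2$ stations with rates $\lambda_i>0$. Write $\mu_i=1/\lambda_i$ and $H=\sum_i\mu_i$. Moving from $i$ to $j\ne i$ takes a known time $c_{i,j}\in(0,\infty]$, and the finite entries form a strongly connected graph. We say that the graph is a *cycle* if only the entries $c_{i,i+1}$ are finite, with indices modulo $n$. Their sum is $c_{\rm cyc}$.

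The robot observes a station while it is there and observes nothing while traveling. It may pass through a station without stopping. Poisson increments are independent, so we can use the standard representation by independent Poisson processes $P_i$, which we call *tapes*. After spending total time $\tau_i$ at station $i$, the robot has seen $N_i=P_i(\tau_i)$ events there. Let $S_i(k)$ be the time of the $k$th event on tape $i$, with $S_i(0)=0$.

A *policy* decides when to leave and where to go. It may use the deadline $T$, all past observations and private randomness. Its *score* at the deadline is
$$M=\min_iN_i=\Big(\sum_jN_j\Big)\cdot\min_i\frac{N_i}{\sum_jN_j}.$$
This is the product of the two objectives of [1], total observations and balance, evaluated on the events actually seen.

The *shortfall* of a policy $\pi$ started at $s$ is $D_s^\pi(T)=T/H-\mathbb EM$. Optional stopping gives $\mathbb EN_i=\lambda_i\mathbb E\tau_i$. Hence, if $A$ is the total travel time,
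$$H\,D^\pi_s(T)=\mathbb E\Big[A+\sum_i\mu_i(N_i-M)\Big]\ge0. \tag{1}$$

Let $V_s(T)$ be the supremum of $\mathbb EM$ over policies that know $\lambda$, and let $D_s(T)=T/H-V_s(T)$. The *regret* of $\pi$ is
$$R_s^\pi(T)=V_s(T)-\mathbb EM=D^\pi_s(T)-D_s(T).$$
A *learning policy* is a family of policies, one for each $T$, that does not use $\lambda$. It is *consistent* if $D^\pi_s(T)=o(T)$ for every $\lambda\in(0,\infty)^n$.

A *lap* is a walk $\gamma$ that visits every station, and $|\gamma|$ is its travel time. It need not be closed. Let $w(s,j)$ be the least travel time of a lap from $s$ to $j$, and define
$$\kappa=\min_{k\ge1}\ \min_{j_0,\dots,j_k:\ j_k=j_0}\ \frac1k\sum_{l=1}^kw(j_{l-1},j_l). \tag{2}$$

**Mission Monitoring Problem.** Find a consistent learning policy whose regret is as small as possible, for every $\lambda$, as $T\to\infty$.

## 4 Methods

Our policies are built from *quota laps*. In a lap with quota $q$, the robot waits for exactly $q$ new events on its first visit to each station, including the one where the lap starts. Counts that were equal before the lap are equal after it, whatever the rates are.

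### 4.1 Learning the Rates on a Survey Lap

Fix a lap $\gamma$ from the starting station, and follow it with quota $q_0=\lceil T/\log T\rceil$. Let $\hat\mu_i$ be the time spent at station $i$ divided by $q_0$, rounded up to a multiple of $1/T$. Put $\hat H=\sum_i\hat\mu_i$. These estimates are never updated.

### 4.2 Shrinking the Remaining Time

When time $t$ remains, a *shrinking lap* uses the quota
$$q=\max\Big\{1,\ \Big\lfloor\frac{t-\sqrt t\,\log^3t}{\hat H}\Big\rfloor\Big\}. \tag{3}$$
It leaves about $\sqrt t\log^3t$ time units.

The **plain policy** makes the survey lap and then makes shrinking laps until the deadline. These are shortest laps whose endpoints run periodically through a sequence attaining (2).

### 4.3 Planning the End of the Mission

Let $\hat D$ be the function $D$ computed for the rates $1/\hat\mu_i$. The **planned policy** has three steps.

1. Make the survey lap, ending at $j$.
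2. Choose $j'$ minimizing $w(j,j')/\hat H+\hat D_{j'}(\sqrt T)$, and make a shortest shrinking lap to $j'$.
3. For the remaining time, follow a policy that is within $1/T$ of optimal for the estimated rates.

On a cycle, planning can be **postponed**. Fix any function $g(T)\to\infty$ with $g(T)\le\sqrt T$. Replace step 2 by shrinking laps, each ending one station before its start, until at most $g(T)$ time remains. Only a control problem of horizon $g(T)$ then has to be solved.

## 5 Analysis

In this section we state four lemmas about the informed problem and then the main theorems. Proofs are in the Appendix.

Constants $C,c>0$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $n$, $\lambda$ and the travel times. We write $\Lambda=\log t$ and $\varepsilon_t=(\log t)^{-1/30}$. A quantity is *negligible* if it is $O(t^{-a})$ for every $a$. Unless stated otherwise, $t$ is sufficiently large.

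A *state* $z=(s,t,x)$ consists of the robot's station, the remaining time and the counts $x\in\mathbb Z^n$. At the deadline we set $t=0$. Let $V(z)$ be the optimal expected final minimum count from $z$. A robot with no travel times could always watch a station of least count, and it would score
$$M^*(z)=\max\Big\{\ell\in\mathbb Z:\ \sum_iS_i\big((\ell-x_i)^+\big)\le t\Big\}.$$
No policy scores more on the same tapes. Put $K(z)=\mathbb EM^*(z)-V(z)\ge0$. Adding the same integer to all counts leaves $K$ unchanged.

The *target level* and the *residuals* of $z$ are
$$m=m(z)=\frac{t+\sum_i\mu_ix_i}{H},\qquad r_i=m-x_i,$$
so that $\sum_i\mu_ir_i=t$. Let $\rho=4\sum_i\mu_i^2/\min_i\mu_i^2$. A state is *round* if $0<\max_ir_i\le\rho\min_ir_i$. In a round state every $r_i\asymp t$. States with equal counts and $t>0$ are round.

**Lemma 1 (Basic Bounds).** *(a) Every state satisfies $K(z)\le C\log\log(t+16)$.*

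*(b) There is a constant $\beta$ such that $\mathbb EM^*(z)=m(z)-\beta$ for round states, up to a negligible error. In particular $D_s(t)=K(s,t,0)+\beta$, up to a negligible error.*

**Lemma 2 (A Guaranteed Floor Does Not Help).** *From a round state $z$, every policy satisfies*
$$\mathbb E\max(M,\max_ix_i)\le V(z)+t^{-1/3}.$$

We next describe how far a good policy raises each count during one lap. Fix a round state and set
$$m_0=\lfloor m-t^{3/5}\rfloor,\qquad a_i=m_0-x_i,\qquad X_i=\frac{S_i(a_i)-\mu_ia_i}{H}.$$
For $U\subseteq[n]$, let $X_U=\sum_{i\in U}X_i$ and $\sigma_U^2=\sum_{i\in U}\mu_i^2r_i/H^2$. For nonempty proper subsets $U$, define two *barriers* $L_U^+<L_U^-$ by
$$L_U^\pm=m-X_{[n]\setminus U}-\sigma_U\sqrt{\Lambda\pm\Lambda^{1/8}}. \tag{4}$$

A *standard lap* is an adaptive, possibly randomized rule for moving and observing, with total travel time $A\le\Lambda^6$. At each arrival, including the start, let $U$ be the set of stations not yet reached.

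- If $U\neq\emptyset$, the robot first raises the current count to at least $m_0$. It then knows $L_U^\pm$. It stays until the count is at least $L_U^+-\sqrt t$, and it leaves no later than the moment the count is at least $L_U^-$.
- If $U=\emptyset$, it raises the current count to that of the station it has just left, and the lap ends.

A standard lap is *tight* if at each visit of the first kind it stays until the count is at least $L_U^+$. It is *safe* if it always leaves no later than that moment. Leaving exactly at that moment is both tight and safe.

The rule itself ignores the deadline. We write $J$ for its last station and $z^+=(J,t^+,x^+)$ for the final state. If the deadline comes first, $z^+$ is the state at the deadline, $K(z^+)=0$, and $A$ still denotes the planned travel time.

**Lemma 3 (Reduction to One Lap).** *Let $z$ be round.*

*(a) Every safe lap satisfies $K(z)\le\mathbb E[A/H+K(z^+)]+1/\Lambda$.*

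*(b) Some tight lap with $A\le2\Lambda^5$ satisfies $K(z)\ge\mathbb E[A/H+K(z^+)]-1/\Lambda$.*

The next lemma is the main technical step. It shows that $K$ is insensitive even to large multiplicative changes of the state.

**Lemma 4 (Insensitivity of the Optimal Loss).** *Let $z=(s,t,x)$ and $z'=(s,t',x')$ be round, with $|\log(t'/t)|\le\Lambda^{1/100}$. Then $|K(z)-K(z')|\le C\varepsilon_t$. Consequently*
$$D_s(t')=D_s(t)+O(\varepsilon_t),\qquad V(z')=m(z')-D_s(t)+O(\varepsilon_t).$$

**Theorem 5 (Optimal Performance with Known Rates).** *(a) For every station $s$,*
$$D_s(T)=\min_j\Big[\frac{w(s,j)}H+D_j(\sqrt T)\Big]+O(\varepsilon_T). \tag{5}$$
*On a cycle the minimum may be replaced by the term $j=s-1$.*

*(b) There are continuous functions $\Phi_s$, with a common integer period, such that*
$$D_s(T)=\frac\kappa H\log_2\log T+\Phi_s(\log_2\log T)+O(\varepsilon_T).$$

**Theorem 6 (One Empty Lap Suffices).** *The following hold for every $\lambda\in(0,\infty)^n$.*

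*(a) The plain policy has regret $O(1)$.*

*(b) The planned policy with a survey lap $\gamma$ from $s$ to $j$ satisfies*
$$D_s^\pi(T)=\frac{|\gamma|}H+D_j(T)+O(\varepsilon_T).$$
*Equivalently, its expected score is $V_j(T-|\gamma|)+O(\varepsilon_T)$.*

*(c) On a cycle, the postponed version satisfies (b) with error $O(\varepsilon_{g(T)})$.*

The *first lap* of a policy is its walk up to the moment when it has reached every station.

**Theorem 7 (One Empty Lap Is Necessary).** *Let $\pi$ be consistent and fix any $\lambda$. There is a random lap $\Gamma$ from $s$, equal to the first lap of $\pi$ with probability $1-o(1)$, whose endpoint $J$ satisfies*
$$D^\pi_s(T)\ \ge\ \mathbb E\Big[\frac{|\Gamma|}H+D_J(T)\Big]-o(1)\ \ge\ D_s(T^2)-o(1).$$

## 6 Results

We now evaluate the theorems for particular routes. The statements are asymptotic, and we report no simulations.

**Corollary 8 (Exact Price of Learning).** *Let $R_s^*(T)=D_s(T^2)-D_s(T)$.*

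*(a) On a cycle, the planned policy with survey lap $s,s+1,\dots,s-1$ has regret $R_s^*(T)+o(1)$ at every $\lambda$. Every consistent policy has regret at least $R_s^*(T)-o(1)$ at every $\lambda$. Moreover,*
$$R^*_s(T)\le\frac{c_{\rm cyc}}H+o(1),\qquad\lim_{T\to\infty}\frac1n\sum_sR_s^*(T)=\Big(1-\frac1n\Big)\frac{c_{\rm cyc}}H.$$

*(b) On any graph, every consistent policy has $\limsup_TR_s^\pi(T)\ge\kappa/H$. The planned policy whose survey is a shortest closed lap has $R_s^\pi(T)\to w(s,s)/H$.*

Thus, on a cycle, not knowing the rates has the same effect on the shortfall as squaring the horizon. On a general graph the best first lap may depend on the rates, so there we do not claim that one policy is best at all of them.

**Choice of route.** On a cycle, $\kappa=(1-1/n)c_{\rm cyc}$. To see this, note that a closed chain of $k$ laps has at least $k(n-1)$ legs and consists of whole circuits. Laps of exactly $n-1$ legs attain the bound.

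If travel times are symmetric, then $w$ is symmetric and $\kappa=\min_{s,j}w(s,j)$. This value is attained by sweeping back and forth along a shortest open path through the stations. Deleting the longest leg of a tour gives such a path. Hence a robot confined to a one-way tour whose legs are not all equal has unbounded regret against an unconfined robot, even if it knows the rates.

**The original objectives.** By (1) and Theorem 6, our policies satisfy $\mathbb EN_i=T/H-O(\log\log T)$ at every station. The balance ratio $\min_i\mathbb EN_i/\sum_j\mathbb EN_j$ of [1] is therefore $1/n-O(\log\log T/T)$.

Finally, bounded regret requires knowledge of the deadline.

**Proposition 9 (Cost of an Unknown Deadline).** *Every policy that does not use the deadline satisfies $\sup_{t\le T}R_s^\pi(t)\ge c\sqrt T$ for large $T$, even if it knows $\lambda$. Repeating a closed lap, with quota $k$ on the $k$th repetition, has regret $O(\sqrt T)$.*

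## 7 Conclusion

With a known deadline, balanced monitoring has no growing conflict between exploration and exploitation. The observations used for learning all count toward the score. What ignorance prevents is useful commitment during the first lap, and the cost is exactly that of driving this lap empty.

Our constants depend on the instance, and we have not tried to optimize the slow error rate $\varepsilon_T$. It remains open to describe the functions $\Phi_s$ explicitly and to treat rates that change over time.

## References

[1] C. Baykal. Persistent surveillance of stochastic events with unknown statistics. Manuscript, May 2016.

[2] J. Yu, S. Karaman, and D. Rus. Persistent monitoring of events with stochastic arrivals at multiple stations. *IEEE Transactions on Robotics*, 31(3):521–535, 2015.

[3] C. Baykal, G. Rosman, K. Kotowick, M. Donahue, and D. Rus. Persistent surveillance of transient events with unknown statistics. DTIC report AD1033485.

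[4] C. Baykal, G. Rosman, S. Claici, and D. Rus. Persistent surveillance of events with unknown, time-varying statistics. In *ICRA*, 2017.

[5] S. Agrawal and N. R. Devanur. Bandits with concave rewards and convex knapsacks. In *EC*, 2014.

[6] N. Cesa-Bianchi, O. Dekel, and O. Shamir. Online learning with switching costs and other adaptive adversaries. In *NIPS*, 2013.

[7] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 44(2), 2016.

[8] D. Simchi-Levi and Y. Xu. Phase transitions in bandits with switching constraints. arXiv:1905.10825.

[9] D. Simchi-Levi, Y. Xu, and J. Zhao. Blind network revenue management and bandits with knapsacks under limited switches. arXiv:1911.01067.

[10] J. Bartroff. Optimal multistage sampling in a boundary-crossing problem. arXiv:1105.2322.

[11] P. Bumpensanti and H. Wang. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science*, 66(7), 2020.

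[12] J. B. S. Haldane. On a method of estimating frequencies. *Biometrika*, 33(3), 1945.

[13] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1), 1985.

[14] F. Baccelli, G. Cohen, G. J. Olsder, and J.-P. Quadrat. *Synchronization and Linearity*, Chapter 3. Wiley, 1992.

## 8 Appendix

### 8.1 Preliminary Estimates

**(P1) Restarting.** Suppose the robot starts in $z$. At a stopping time $\zeta$, let it have traveled for time $A$, observed station $i$ for time $\tau_i$, and reached the state $z_\zeta$. Computed from the unread parts of the tapes,
$$M^*(z_\zeta)=\max\Big\{\ell:\ A+\sum_i\max\big(\tau_i,\,S_i((\ell-x_i)^+)\big)\le t\Big\}. \tag{6}$$
Hence $M\le M^*(z_\zeta)\le M^*(z)$.

The unread parts are fresh Poisson processes. So the conditional expectation of $M^*(z_\zeta)-M$ is at least $K(z_\zeta)$, and some continuation comes arbitrarily close to this value. Continuations can be chosen measurably by rounding the remaining time down to a fine grid.

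The robot without travel times sees events at rate at most $\max_i\lambda_i$. Therefore
$$\mathbb E[M^*(s,t+a,x)-M^*(s,t,x)]\le Ca. \tag{7}$$

**(P2) Regular tapes.** Let $\mathcal E$ be the event that
$$|S_i(l)-S_i(k)-\mu_i(l-k)|\le\Lambda^2\sqrt{l-k}\qquad\text{for all }i\text{ and }0\le k<l\le t^2.$$
By Bernstein's inequality and a union bound, $\mathbb P(\mathcal E^c)$ is negligible. The variable $M^*(z)-\min_ix_i\le\sum_iP_i(t)$ has second moment $O(t^2)$. By Cauchy–Schwarz, events of negligible probability therefore contribute negligibly to expected scores. We use this without further comment.

In the rest of this subsection $z$ is round. On $\mathcal E$ we have $|X_i|\le C\sqrt t\Lambda^2$ and
$$S_i(\ell-x_i)=\mu_i(\ell-x_i)+HX_i+O(t^{1/3})\qquad(m_0\le\ell\le m_0+3t^{3/5}). \tag{8}$$
Put $\bar m=m-X_{[n]}$. The sum of (8) over $i$ is $t+H(\ell-\bar m)+O(t^{1/3})$. So, on $\mathcal E$,
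$$M^*(z)=\bar m+O(t^{1/3})=m+O(\sqrt t\Lambda^2). \tag{9}$$

**(P3) Waste.** At time $\zeta$, let $Q=A+(\max_iN_i-M^*(z))^+$, where the counts $N_i$ include the initial counts $x_i$. On $\mathcal E$, for $\Lambda^5\le u\le t^{3/4}$,
$$Q\le u\ \Rightarrow\ M^*(z)-M^*(z_\zeta)\le Cu,\qquad Q\ge u\ \Rightarrow\ M^*(z)-M^*(z_\zeta)\ge cu.$$

To prove this, let $b_i=S_i(M^*(z)-x_i)$. On $\mathcal E$ we have $t-C\Lambda^2\le\sum_ib_i\le t$. Also, any $k\asymp u$ consecutive gaps in the relevant part of tape $i$ take between $\mu_ik/2$ and $2\mu_ik$ time units.

Suppose $Q\le u$. Then $\tau_i\le b_i+Cu$ for all $i$. Take $\ell=M^*(z)-k$ in (6), with $k=\lceil C'u\rceil$. If every inner maximum equals $\tau_i$, the left side of the constraint is the elapsed time, which is at most $t$. Otherwise one term is at most $b_i-\mu_ik/2$ and each other term is at most $b_l+Cu$. The constraint again holds if $C'$ is large.

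Suppose $Q\ge u$. Then $A\ge u/2$, or $\tau_i\ge b_i+\mu_iu/4$ for some $i$. With $k=\lceil c'u\rceil$, the left side of the constraint is at least $t-C\Lambda^2+cu-2Hk$. This exceeds $t$ if $c'$ is small.

**(P4) Tails.** By Stirling's formula, the standardized sum of $k$ independent unit exponentials has density $\varphi(y)(1+O(k^{-1/4}))$ for $|y|\le k^{1/12}$, where $\varphi$ is the standard normal density. In particular, its law is within $O(k^{-1/4})$ of the normal law in total variation.

For nonempty $U$ and $0\le y\le2\sqrt\Lambda$,
$$c\Lambda^{-n}e^{-y^2/2}\le\mathbb P(X_U\ge y\sigma_U)\le Ce^{-y^2/2}. \tag{10}$$
For the upper bound, use $\log\mathbb Ee^{\theta X_U}\le\theta^2\sigma_U^2/2+C\theta^3t$ at $\theta=y/\sigma_U$. For the lower bound, intersect the independent events $X_i\ge y\sigma_{\{i\}}^2/\sigma_U$ over $i\in U$. Then apply the density estimate, noting that $\operatorname{Var}X_i=\sigma_{\{i\}}^2(1+O(t^{-2/5}))$.

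**(P5) Typical laps.** Call an event *rare* if its probability is at most $Ce^{-c\Lambda^{1/8}}$. The event
$$\mathcal T=\mathcal E\cap\{|X_i|\le\sqrt t\,\Lambda^{1/16}\text{ for all }i\}$$
has a rare complement.

On $\mathcal T$, every barrier satisfies $m-L_U^\pm\asymp\sqrt{t\Lambda}$. If $U'\subsetneq U$, then $\sigma_U-\sigma_{U'}\ge c\sqrt t$, and so $L_U^-+1\le L^+_{U'}-\sqrt t$. Hence a standard lap ends each visit with a count in $[L_U^+-\sqrt t,\,L_U^-+1]$. For a tight lap the count lies in $[L_U^+,\,L_U^-+1]$.

Let $U_i$ be the unreached set at the last visit to $i\ne J$, and let $U_J=\{J\}$. By (8), the time spent at $i$ is $\mu_i(x_i^+-x_i)+HX_i+O(t^{1/3})$. Thus $m(z^+)=\bar m+O(t^{1/3})$, and the new residuals are
$$r_i^+=\sigma_{U_i}\sqrt\Lambda-X_{U_i}+\begin{cases}O(\sqrt t)&\text{for a standard lap},\\ O(\sqrt t\,\Lambda^{-3/8})&\text{for a tight lap}.\end{cases} \tag{11}$$

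In particular $t^+\asymp\sqrt{t\Lambda}$, so the lap meets the deadline. Roundness of $z$ and the definition of $\rho$ give $\sigma_U/\sigma_{U'}\le\rho/2$ for all nonempty $U,U'$. So $z^+$ is round. Therefore $\mathcal T$ is contained in the event
$$G=\{z^+\text{ is round and }\sqrt t\le t^+\le\sqrt t\,\Lambda\},$$
which is determined by the history of the lap.

### 8.2 Technical Proofs

#### 8.2.1 Proof of Lemma 1

(a) Let $\bar K(u)$ be the supremum of $K$ over states with $t\le u$. By (7), $\bar K(u)\le Cu$.

Given a state with large $t$, let $\ell$ be the largest integer such that $\sum_i\mu_i(\ell-x_i)^+\le t-t^{2/3}$. Follow a shortest lap, raising to $\ell$ every count that is below $\ell$. On $\mathcal E$, the lap ends in a state $(j,t^+,x^+)$ with $0<t^+\le2t^{2/3}$.

Whenever the lap ends in time, (6) gives $M^*(z)=M^*(j,t^++A,x^+)$, where $A\le C$. By (P1) and (7), $K(z)\le C+\bar K(2t^{2/3})$. Iterating proves (a).

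(b) Let $\psi(u)=\mathbb EM^*(s,u,0)$. This is the expected number of circuits completed by time $u$ by a Markov chain that moves from $i$ to $i+1$ at rate $\lambda_i$, starting from $1$. The chain converges exponentially fast to its stationary law $(\mu_i/H)_i$. Hence $\psi'(u)=1/H+O(e^{-cu})$, and so $\psi(u)=u/H-\beta+O(e^{-cu})$ for some $\beta$.

For a round state, let $\ell=\max_ix_i$ and $Y=\sum_iS_i(\ell-x_i)$. Then $\mathbb E(t-Y)=H(m-\ell)\ge t/\rho$, and $t-Y\ge t/(2\rho)$ on $\mathcal E$. Up to negligible errors,
$$\mathbb EM^*(z)=\ell+\mathbb E\,\psi\big((t-Y)^+\big)=m-\beta.\qquad\square$$

#### 8.2.2 Proof of Lemma 2

Let $u=t^{2/3}$. Let $\zeta$ be the first moment at which the robot is at a station and either has traveled for time at least $u$ or has a count of at least $m+u$. If there is no such moment, let $\zeta$ be the deadline. Let $p$ be the probability that there is such a moment.

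On $\mathcal E$, (9) shows that $Q\le3u$ at time $\zeta$. By (P3), $M^*(z_\zeta)\ge m-Cu>\max_ix_i$. So, up to a negligible error,
$$\mathbb E\max(M,\max_ix_i)\le\mathbb EM^*(z_\zeta).$$

Suppose $p\le t^{-1/2}$. Continuing near-optimally from $\zeta$ and using Lemma 1(a) gives $V(z)\ge\mathbb EM^*(z_\zeta)-Cp\log\Lambda$. This proves the claim in that case.

Suppose $p>t^{-1/2}$. On $\mathcal E$, we have $Q\ge u/2$ whenever the stopping condition is met. By (P3) and Lemma 1(a),
$$\mathbb EM^*(z_\zeta)\le\mathbb EM^*(z)-ct^{1/6}\le V(z).\qquad\square$$

#### 8.2.3 Proof of Lemma 3

We first account for travel. Let $\mathcal G$ be the history of a standard lap. On $G$, the state $z^{++}=(J,t^++A,x^+)$ is also round. By (6), $M^*(z)=M^*(z^{++})$ unless $M^*(z^{++})\le\max_ix_i^+$. By (9), this exception has negligible conditional probability, and when it occurs the two scores differ by at most $Ct$. Applying Lemma 1(b) to $z^{++}$ and $z^+$ gives
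$$\mathbb E[M^*(z)-M^*(z^+)\mid\mathcal G]=A/H+\text{negligible}\qquad\text{on }G. \tag{12}$$

**(a)** By (P1),
$$K(z)\le\mathbb E[M^*(z)-M^*(z^+)]+\mathbb EK(z^+).$$
In view of (12), it remains to bound the contribution of $G^c$ to the first term.

Let $\mathcal O$ be the event that $L_U^+\ge\bar m-t^{2/5}$ for some $U$. Since $\bar m-L_U^+=\sigma_U\sqrt{\Lambda+\Lambda^{1/8}}-X_U$, inequality (10) gives
$$\mathbb P(\mathcal O)\le Ct^{-1/2}e^{-\Lambda^{1/8}/2}.$$

In a safe lap no count exceeds $\max(m_0,\max_UL_U^++1)$. By (9) and (P3), the loss $M^*(z)-M^*(z^+)$ is therefore at most $C\sqrt t\Lambda^2$ on $\mathcal E$, and at most $C\Lambda^6$ on $\mathcal E\setminus\mathcal O$. Up to a negligible term, the contribution of $G^c$ is at most
$$C\sqrt t\Lambda^2\,\mathbb P(\mathcal O)+C\Lambda^6\,\mathbb P(G^c)=o(1/\Lambda).$$

**(b)** We turn a near-optimal policy into a tight lap.

*Step 1: limiting travel.* Take a policy within $1/t$ of optimal. By (P3), Lemma 1(a) and Markov's inequality, it travels for time at least $\Lambda^5$ with probability at most $C\Lambda^{-5}\log\Lambda$.

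Modify it as follows. If it arrives at a station with this much travel while some station is unreached, it drives through the unreached stations without stopping and then continues near-optimally. By (7) and Lemma 1(a), the change costs at most $C\log\Lambda$ conditionally on being used. The new policy $\pi$ satisfies
$$\mathbb E[M^*(z)-M^\pi]\le K(z)+\Lambda^{-4}. \tag{13}$$
It travels for time at most $\Lambda^5+C$ before it has reached every station.

*Step 2: the lap.* The robot simulates $\pi$ on the same tapes and follows its route. At each arrival with $U\ne\emptyset$, it first reads ahead until the count is at least $\max(m_0,L_U^+)$, recording what it sees. It then runs $\pi$ until $\pi$ leaves. It feeds $\pi$ from the recording while that lasts and from live observation afterwards. Replaying a recording takes no time. At the last station it follows the rule for standard laps.

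The robot abandons the simulation if, during a visit with $U\neq\emptyset$, the count of $\pi$ at that station is or becomes at least $L_U^-$. It also abandons it if the simulated deadline expires. It then completes the lap by a shortest walk, using only the read-ahead rule. The result is a tight lap with $A\le2\Lambda^5$.

*Step 3: abandonment is rare.* The clock of $\pi$ never runs ahead of the robot's clock. By (P5), the simulated deadline cannot expire during the lap on $\mathcal T$.

Let $p$ be the probability of abandonment at a barrier. The event that this happens with unreached set $U$ is independent of the tapes in $U$. Given this event, (10) shows that
$$X_U\ge\sigma_U\sqrt{\Lambda-\Lambda^{1/8}}+\sqrt t/\Lambda$$
has probability at least $c\Lambda^{-n}t^{-1/2}e^{\Lambda^{1/8}/2}$.

When this inequality holds, $\pi$ has a count of at least $L_U^-\ge\bar m+\sqrt t/\Lambda$. On $\mathcal E$, (9) and (P3) then give $M^*(z)-M^\pi\ge c\sqrt t/\Lambda$. By (13) and Markov's inequality,
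$$p\cdot c\Lambda^{-n}t^{-1/2}e^{\Lambda^{1/8}/2}\le\frac{C\Lambda\log\Lambda}{\sqrt t}+\mathbb P(\mathcal E^c).$$
So the event $\mathcal B$ that the simulation is abandoned is rare.

*Step 4: reading ahead is harmless.* On $G\setminus\mathcal B$, continuing the simulation defines a policy $\pi^+$ from $z^+$. Suppose that $M^\pi>\max_ix_i^+$. Then $\pi$ eventually uses every recording in full. The whole simulation then takes exactly the time that $\pi$ takes, so $M^{\pi^+}=M^\pi$. In all cases, therefore,
$$M^\pi\le\max(M^{\pi^+},\max_ix_i^+).$$

Lemma 2, applied at $z^+$, gives
$$\mathbb E[M^*(z^+)-M^\pi\mid\mathcal G]\ge K(z^+)-t^{-1/6}\qquad\text{on }G\setminus\mathcal B.$$
Since $M^*(z)-M^\pi\ge0$ always, (12) and (13) yield
$$K(z)+\Lambda^{-4}\ge\mathbb E\big[(A/H+K(z^+))\,\mathbf 1_{G\setminus\mathcal B}\big]-2t^{-1/6}.$$
The variable $A/H+K(z^+)$ is at most $C\Lambda^5$, and the complement of $G\setminus\mathcal B$ is rare. Removing the indicator proves (b). $\square$

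#### 8.2.4 Proof of Lemma 4

Primes denote quantities belonging to $z'$. Define
$$d=d(z,z')=\max_i|\log(r_i'/r_i)|.$$
Then $|\Lambda'-\Lambda|\le d$ and $|\log(\sigma'_U/\sigma_U)|\le d/2$. In Steps 1–3 we assume only that $z$ and $z'$ are round, have the same station, and satisfy $d\le\Lambda^{1/8}$.

*Step 1: the coupling.* A *leader* starts from $z$ and runs the tight lap of Lemma 3(b). A *follower* starts from $z'$. The first $\min(a_i,a_i')$ gaps of their tapes at station $i$ are identical, and all other gaps are independent.

The follower generates the leader's unshared gaps and random choices privately. Once it has raised its count at $i$ to $m_0'$, it knows the leader's entire tape there and can simulate the leader's visits to $i$. It can therefore take the same route while running a safe lap, with stopping rules specified below. The travel times are equal, so Lemma 3 gives
$$K(z')-K(z)\le\mathbb E[K(z'^+)-K(z^+)]+3/\Lambda. \tag{14}$$

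*Step 2: contraction when $d>\Lambda^{-3/4}$.* Let the follower leave as soon as its count is at least $L_U'^+$. Both laps are then tight, with the same sets $U_i$. On $\mathcal T\cap\mathcal T'$, (11) gives
$$\log r_i^+=\log\sigma_{U_i}+\tfrac12\log\Lambda-\frac{X_{U_i}}{\sigma_{U_i}\sqrt\Lambda}+O(\Lambda^{-7/8}),$$
and likewise with primes. With $Y_U=X_U/\sigma_U-X'_U/\sigma'_U$, it follows that
$$d(z^+,z'^+)\le\frac d2+\max_U\frac{|Y_U|}{\sqrt\Lambda}+C\Lambda^{-7/8}. \tag{15}$$

Each $Y_U$ is a centered linear combination of independent exponentials, with coefficients $O(t^{-1/3})$. Its variance is at most $Cd$. For $d\ge1$ this holds because the variance is at most $4$. For $d<1$, there are $O(t)$ shared gaps with coefficients $O(d/\sqrt t)$, and $O(dt)$ unshared gaps with coefficients $O(1/\sqrt t)$.

By Bernstein's inequality, $|Y_U|\le\Lambda^{1/16}\sqrt d$ for all $U$ outside a rare event. Since $d>\Lambda^{-3/4}$, the right side of (15) is then at most
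$$d\big(\tfrac12+\Lambda^{-1/16}+C\Lambda^{-1/8}\big)\le\tfrac23d.$$

By Lemma 1(a), rare events contribute $o(1/\Lambda)$ to (14). Among the other outcomes, choose one that nearly maximizes $K(z'^+)-K(z^+)$. This gives round states $z_1,z_1'$ at a common station, with
$$d_1\le\tfrac23d,\qquad\tfrac12\Lambda\le\Lambda_1\le\tfrac35\Lambda,\qquad(K(z')-K(z))^+\le(K(z_1')-K(z_1))^++5/\Lambda. \tag{16}$$

*Step 3: coalescence when $d\le\Lambda^{-3/4}$.* Put $u=\sqrt t\,\Lambda^{-1/5}$ and $h=\lfloor m'-m-u\rfloor$. When the leader leaves a station with count $y$, the follower aims for the count $y+h$, clipped to the interval $[L_U'^+-\sqrt{t'},\,L_U'^+]$. This defines a safe lap.

The difference $X_i-X_i'$ involves $O(t\Lambda^{-3/4})$ gaps. Hence the event
$$\mathcal D=\mathcal T\cap\mathcal T'\cap\{|X_i-X_i'|\le\sqrt t\,\Lambda^{-1/4}\text{ for all }i\}$$
has a rare complement. Let $\mathcal D_{-j}$ be the event obtained by dropping the conditions on the two tapes at station $j$.

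Condition on the leader's random choices and on all tapes at stations other than $j$. This determines whether $\{J=j\}\cap\mathcal D_{-j}$ occurs. Suppose it does. The barriers used before reaching $j$ do not involve the tapes at $j$, so the barrier estimates in (P5) apply to them. At each of these visits,
$$y=L_U^++O(\sqrt t\Lambda^{-3/8}),\qquad L_U'^+-L_U^+=m'-m+O(\sqrt t\Lambda^{-1/4}).$$
Therefore $L_U'^+-(y+h)=u(1+o(1))$, and the clipping is never active. The planned final counts are thus determined by the conditioning, and they satisfy $x_i'^+=x_i^++h$ for every $i$.

The planned remaining times have the form $t^+=\alpha-S_j(k)$ and $t'^+=\alpha'-S_j'(k')$, where $\alpha,\alpha',k,k'$ are determined by the conditioning. Here $k=r_j+O(\sqrt{t\Lambda})\asymp t$ and $k'/k=1+O(\Lambda^{-3/4})$. By (8), the conditional mean of $t^+$ is
$$Hm-\sum_i\mu_ix_i^+-H\sum_{i\ne j}X_i+O(t^{1/3}),$$
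and likewise with primes. The two means differ by
$$H(m'-m-h)+O(\sqrt t\Lambda^{-1/4})=O(u).$$
This is $O(\Lambda^{-1/5})$ standard deviations. By the normal approximation in (P4), the conditional laws of $t^+$ and $t'^+$ are within $C\Lambda^{-1/5}$ in total variation.

Since $K$ ignores a common shift of the counts, $K(z^+)$ and $K(z'^+)$ are the same function of $t^+$ and $t'^+$ respectively. This function is zero for nonpositive times and is at most $C\log\Lambda$ on the relevant range. Summing over $j$ and using (14) gives
$$K(z')-K(z)\le C\Lambda^{-1/5}\log\Lambda\le C\Lambda^{-1/6}. \tag{17}$$

*Step 4: iteration.* For round states, $d\le|\log(t'/t)|+2\log\rho$. Under the hypothesis of the lemma we thus have $d\le\Lambda^{1/50}$, whichever of the two states is taken as the leader.

Apply (16) repeatedly until $d_k\le\Lambda_k^{-3/4}$. Each application multiplies $d_k\Lambda_k^{3/4}$ by at most $\frac23(\frac35)^{3/4}<\frac12$. The initial value is at most $\Lambda^{0.77}$, so at most $0.77\log_2\Lambda+1$ applications are needed. Throughout,
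$$\Lambda_k\ge2^{-k}\Lambda\ge\Lambda^{1/5},\qquad d_k\le\Lambda^{1/50}\le\Lambda_k^{1/8},$$
so Steps 1–3 remain applicable.

Finish with (17). The errors $5/\Lambda_k$ grow geometrically and sum to $O(\Lambda^{-1/5})$. Hence $K(z')-K(z)\le C\Lambda^{-1/30}$. Exchanging the two states proves the first claim. The other two follow from Lemma 1(b). $\square$

#### 8.2.5 Proof of Theorem 5

We first record an identity for quota laps. Suppose the counts are equal, time $t$ remains, and the robot follows a fixed lap $\gamma$ with a quota satisfying $qH\le t-\frac12\sqrt t\Lambda^3$. The time left is
$$t^+=t-|\gamma|-\sum_iS_i(q).$$
It has mean $t-|\gamma|-qH$, and on $\mathcal E$ it equals $t-qH+O(\sqrt t\Lambda^2)>0$. The minimum count increases by $q$. Therefore
$$\text{shortfall from }t=\frac{|\gamma|}H+\mathbb E[\text{shortfall of the continuation from }t^+]+\text{negligible}. \tag{18}$$

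(a) For the upper bound, make a shortest shrinking lap from $s$ to $j$ with $\hat H=H$, and then continue near-optimally. By (18) and Lemma 4,
$$D_s(T)\le w(s,j)/H+D_j(\sqrt T)+O(\varepsilon_T).$$

For the lower bound, apply Lemma 3(b) to $(s,T,0)$. We have $A\ge w(s,J)$. On $G$, Lemma 4 gives $K(z^+)=K(J,\sqrt T,0)+O(\varepsilon_T)$. Since $G^c$ is rare, Lemma 1 gives
$$D_s(T)\ge\mathbb E\big[w(s,J)/H+D_J(\sqrt T)\big]-O(\varepsilon_T).$$
This proves (5). On a cycle, $J=s-1$ always.

(b) Define $W:\mathbb R^n\to\mathbb R^n$ by $(Wf)_s=\min_j[w(s,j)/H+f_j]$. This map is nonexpansive in the maximum norm.

We use the cyclicity theorem of min-plus algebra [14]. It states that if a square matrix $B$ has finite entries and minimum cycle mean $\nu$, then there are integers $k_0,p\ge1$ such that its min-plus powers satisfy $B^{\otimes(k+p)}=B^{\otimes k}+p\nu$ entrywise for all $k\ge k_0$. In our case,
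$$W^{k_0+p}f=W^{k_0}f+p\kappa/H\qquad\text{for every }f.$$

Let $F(y)=(D_s(\exp2^y))_s$. Part (a) says that $F(y+1)=WF(y)+O(2^{-y/30})$. Iterating this from $y-k_0$ gives
$$F(y+p)=F(y)+p\kappa/H+O(2^{-y/30}).$$
The errors are summable along $y,y+p,y+2p,\dots$. So the limit
$$\Phi(y)=\lim_{k\to\infty}\big[F(y+kp)-\kappa(y+kp)/H\big]$$
exists and has period $p$, and $F(y)=\kappa y/H+\Phi(y)+O(2^{-y/30})$.

For continuity, let $|y-y'|\le2^{-Y}$ with $Y$ large. Shift both points by the same multiple of $p$ into $[Y,Y+p+1]$. The corresponding horizons then have a bounded ratio. Lemma 4 gives $|\Phi_s(y)-\Phi_s(y')|\le C2^{-Y/30}$. $\square$

#### 8.2.6 Proof of Theorem 6

By Bernstein's inequality, except with probability negligible in $T$, the survey leaves time $t_1\in[T/2,T]$ and gives
$$|\hat\mu_i-\mu_i|\le\delta:=T^{-1/2}\log^2T\qquad\text{for all }i.$$
By (18), the survey contributes $|\gamma|/H$ to the shortfall. From now on we condition on such a survey outcome. The unread tapes are fresh.

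Let $t_0$ be a large constant. For $t_0\le t\le T$ we have $t\delta\le\sqrt t\log^2t$. Hence the quota (3) satisfies $t-qH=\sqrt t\log^3t+O(\sqrt t\log^2t)$. So (18) applies to every shrinking lap in this range. Except with probability negligible in $t$,
$$\sqrt t\le t^+\le2\sqrt t\log^3t. \tag{19}$$

(a) The map $t\mapsto2\sqrt t\log^3t$ is increasing. It lowers $\log_2\log t$ by $1-O(\log\Lambda/\Lambda)$, and these errors have a bounded sum along its iterates above $t_0$. So at most $\log_2\log T+O(1)$ laps satisfying (19) occur before $t\le t_0$.

The first $k$ shrinking laps have total travel time $k\kappa+O(1)$. The errors in (18), including those from failures of (19), are $O(1/t)$ per lap. They have a bounded sum, because $t$ at least halves each time. Once $t\le t_0$, the remaining shortfall is at most $t_0/H$. Thus
$$D_s^\pi(T)\le\frac\kappa H\log_2\log T+O(1).$$
Theorem 5(b) now gives bounded regret.

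(b) We first show that planning with the estimates is accurate on horizons up to $T_1=T^{3/5}$. For the tapes restricted to $[0,T_1]$, the likelihood ratio of the estimated rates $\hat\lambda_i=1/\hat\mu_i$ to the true rates is
$$\prod_i(\hat\lambda_i/\lambda_i)^{P_i(T_1)}e^{-(\hat\lambda_i-\lambda_i)T_1}.$$
Under either law, $|P_i(T_1)-\lambda_iT_1|\le T^{1/3}$ for all $i$, except with negligible probability. On that event the logarithm of the ratio is $O(T^{1/3}\delta+T_1\delta^2)=O(T^{-1/7})$.

For a fixed policy with horizon $t\le T_1$, the variable $M^*-M$ is a nonnegative function of these tapes and of the policy's private randomness. Its expectations under the two laws therefore agree up to a factor $1+O(T^{-1/7})$ and an additive error $O(1/T)$.

With Lemma 1(a), this has two consequences. First, the values of $K(i,t,0)$ under the two laws differ by $O(T^{-1/8})$. Second, the policy in step 3 of the planned policy is within $O(T^{-1/8})$ of optimal under the true rates.

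Under either law, $D_i(t)-K(i,t,0)$ does not depend on $i$. So the chosen station $j'$ minimizes $w(j,j')/H+D_{j'}(\sqrt T)$ up to $O(T^{-1/8})$. By (18), (19), Lemma 4 and (5),
$$D_s^\pi(T)=\frac{|\gamma|}H+\frac{w(j,j')}H+D_{j'}(\sqrt T)+O(\varepsilon_T)=\frac{|\gamma|}H+D_j(T)+O(\varepsilon_T).$$
The equivalent form follows from $D_j(T-|\gamma|)=D_j(T)+O(\varepsilon_T)$.

(c) Consider a shrinking lap that starts from $i$ with time $t>g(T)$. By the cycle case of (5) and Lemma 4, every $t^+$ satisfying (19) has
$$w(i,i-1)/H+D_{i-1}(t^+)=D_i(t)+O(\varepsilon_t).$$
By (18), the lap adds only $O(\varepsilon_t)$ to the excess of the shortfall over the informed optimum. Since $\log t$ decreases geometrically, these errors sum to $O(\varepsilon_{g(T)})$. The final planning step adds $O(T^{-1/8})$, as in (b). $\square$

#### 8.2.7 Proof of Theorem 7

We first show that a consistent policy reaches every station early. Fix $\eta\in(0,1)$ and a station $j$. Let $p_T$ be the probability that $j$ has not been reached by time $\eta T$. This probability does not depend on $\lambda_j$.

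Replace $\mu_j$ by any value $\mu_j'$, and let $H'$ be the new sum. Under the new rates,
$$\mathbb EM\le\mathbb E\tau_j/\mu_j'\le T(1-\eta p_T)/\mu_j'.$$
Consistency requires $\mathbb EM/T\to1/H'$. Hence $\eta\limsup_Tp_T\le1-\mu_j'/H'$. Letting $\mu_j'\to\infty$ shows that $p_T\to0$.

Return to the true rates and take $\eta=1/(8H\max_i\lambda_i)$. Let $\zeta$ be the earlier of two times: the end of the first lap, and the first moment from $\eta T$ onward at which the robot is at a station. With probability $1-o(1)$, it is the former. Let $A$ be the travel time up to $\zeta$, and let $I$ be the station at $\zeta$.

Since $\zeta\le\eta T+C$, at least $T/2$ time remains. Except with negligible probability, all counts at $\zeta$ are at most $T/(4H)\le m(z_\zeta)/2$. In that case $z_\zeta$ is round, and Lemma 4 gives
$$V(z_\zeta)=m(z_\zeta)-D_I(T)+O(\varepsilon_T).$$
Optional stopping gives $\mathbb E\,m(z_\zeta)=(T-\mathbb EA)/H$. Since $\mathbb EM\le\mathbb EV(z_\zeta)$,
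$$D_s^\pi(T)\ge\mathbb E[A/H+D_I(T)]-o(1).$$

Let $\Gamma$ be the walk up to $\zeta$, extended if necessary by a shortest walk through the unreached stations. An extension is needed with probability $o(1)$. It changes the travel time by $O(1)$, and by Theorem 5(b) it changes $D_I(T)$ by $O(1)$. This proves the first inequality. The second follows from $|\Gamma|\ge w(s,J)$ and (5) at horizon $T^2$. $\square$

#### 8.2.8 Proof of Corollary 8

Theorem 7 gives $R_s^\pi(T)\ge R_s^*(T)-o(1)$ for every consistent policy on every graph. With $y=\log_2\log T$, Theorem 5(b) gives
$$R_s^*(T)=\kappa/H+\Phi_s(y+1)-\Phi_s(y)+o(1).$$
The differences of $\Phi_s$ sum to zero over a period, so $\limsup_TR_s^*(T)\ge\kappa/H$. For a shortest closed survey lap, Theorem 6(b) gives regret $w(s,s)/H+o(1)$. This proves (b).

On a cycle, that last policy is consistent, so $R_s^*(T)\le c_{\rm cyc}/H+o(1)$. The cycle case of (5) gives
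$$R_s^*(T)=\frac{c_{\rm cyc}-c_{s-1,s}}H+D_{s-1}(T)-D_s(T)+o(1).$$
By Theorem 6(b), this is the regret of the stated policy up to $o(1)$. Averaging over $s$ cancels the terms involving $D$ and proves (a). $\square$

#### 8.2.9 Proof of Proposition 9

Suppose $D_s^\pi(t)\le\eta\sqrt T$ for all $t\le T$. By (1), the expected number of moves begun by time $T$ is at most $C\eta\sqrt T+1$. Also by (1), the expected spread $\max_iN_i-\min_iN_i$ is at most $C\eta\sqrt T$ at each time up to $T$.

Take $\lfloor\sqrt T\rfloor$ consecutive windows of length $\sqrt T$. Each move meets at most two of them. If $\eta$ is small, some window therefore contains no travel with probability at least $3/4$. With probability at least $1/2$, one count increases by at least $\frac12\sqrt T\min_i\lambda_i$ during this window while the others stay fixed. The spreads at the two ends of the window then sum to at least this amount. For small $\eta$ this contradicts the bound on the expected spread. Since $\sup_{t\le T}D_s(t)=O(\log\log T)$, the lower bound follows.

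For the upper bound, suppose the deadline falls in lap $k$. Then the travel time and the spread are both $O(k)$. At least $k(k-1)/2$ events have been seen, so $\mathbb Ek=O(\sqrt T)$. Identity (1) completes the proof. $\square$
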